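# Tight Output-Sensitive Bounds for the $K$-Nearest Neighbors Problem in the $k$-Machine Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-nearest neighbors problem, we must find the $K$ points of an $n$-point data set that lie closest to a query. We consider data spread over $k$ machines, with $\Theta(\log n)$-bit messages and $O(\log n)$-bit distances. Fathi, Molla and Pandurangan solved this problem in $O(\log K)$ rounds with $O(k\log K)$ messages.

We determine both costs, up to constant factors, as functions of how the $K$ neighbors are split among the machines. One zero-error randomized algorithm, which is not told the split, attains both bounds in expectation. It is not comparison-based. On every input, with high probability in $K$, it takes $O(1+\log K/\log(k\log n))$ rounds and $k$ times that many messages. On uneven splits it can use far fewer messages.

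The matching lower bounds hold whenever $n\ge 2K+k$, for every split prescribed to within a factor of two per machine. They apply to all bounded-error algorithms, except that the message bound needs a limit on the running time. Any polynomial number of rounds is allowed.

## 1 Introduction

Nearest neighbor methods label a query point $q$ by consulting the $K$ training points closest to it. When the training set is kept at several sites, those points have to be identified by communication. As in [4], we write $\ell$ for $K$ from now on.

The main theorem of Fathi, Molla and Pandurangan [4] gives $O(\log \ell)$ rounds and $O(k\log \ell)$ messages, with high probability in $\ell$. These bounds charge every site for the whole search. Yet if sites store different kinds of data, a few of them may hold most of the neighbors of a given query. We ask how much communication is needed when the $i$-th site holds about $\ell_i$ neighbors, and we answer this for every choice of $\ell_1,\dots,\ell_k$.

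### 1.1 Model

We use the $k$-machine model [11]. Machines $M_1,\dots,M_k$, with $2\le k\le n$, form a complete synchronous network. In a round, each link carries at most one *message* of $B=\Theta(\log n)$ bits in each direction. Local computation is free and random bits are private.

The $n$ points are partitioned arbitrarily. All machines know $q$, $\ell$, $n$ and one another's indices, so $M_1$ can act as the leader. Each machine must output those of its points that are among the $\ell$ nearest to $q$. As in [4], a distance fits in $O(\log n)$ bits. Throughout, $n$ exceeds a sufficiently large constant, and logarithms are binary unless a base is shown.

### 1.2 The Selection Problem

Append to each distance the index of its machine and a local serial number. This gives $n$ distinct *keys*, which we treat as integers of $w=O(B)$ bits. Let $\theta$ be the $\ell$-th smallest key. The *share* $\ell_i$ of $M_i$ is the number of its keys that are at most $\theta$. It suffices for each machine to learn its share.

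### 1.3 Our Results

Let $\ell^*$ be the second largest share, counted with multiplicity, and put
$$b=kB,\qquad \rho=\frac{\log b}{\log B},\qquad d_i=\log_b\bigl(1+\min\{\ell_i,\ell^*\}\bigr).$$
For a nonnegative vector $x\in\mathbb R^k$, define
$$\Phi(x)=\max_{H>0}\ \sum_{i:\ \rho x_i\ge H}\min\{H,x_i\}.$$
The complexity of the problem is governed by
$$R=1+\log_b(1+\ell^*)\qquad\text{and}\qquad W=k+\Phi(d).$$

- **Upper bound (Theorem 4).** A zero-error algorithm takes $O(R)$ rounds and $O(W)$ messages in expectation, without knowing the shares.
- **Lower bound (Theorem 9).** Fix any shares, with $n\ge2\ell+k$. Among the inputs whose shares are within a factor of two of these, every bounded-error algorithm needs $\Omega(R)$ expected rounds on some input. If its expected running time is at most $2^{B^2}$ rounds, it also needs $\Omega(W)$ expected messages on one of them.

Some time limit is necessary, since otherwise a machine could encode its entire input in the moment at which it sends a single message.

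The message bound has a simpler form at both ends of the range of $k$. With $d_1\ge d_2\ge\cdots$,
$$W=\begin{cases}\Theta\bigl(k+\max_j j\,d_j\bigr)&\text{if } k\le(\log n)^{O(1)},\\[2pt] \Theta\bigl(k+\sum_j d_j\bigr)&\text{if } \log k\ge(\log n)^{\Omega(1)}.\end{cases}\tag{1}$$

Maximizing over the shares gives $\Theta(1+\log_b\ell)$ rounds and $\Theta(k+k\log_b\ell)$ messages, under the same conditions. For $\ell\ge b$, this improves both bounds of [4] by a factor of $\Theta(\log(k\log n))$.

Uneven shares save more. If at most $k/\log \ell$ machines hold neighbors, then $W=O(k)$. As another example, take $\ell_j=\lceil b^{k/j}\rceil$ with $k$ a small multiple of $\log n/\log\log n$. The worst-case bound for this $\ell$ is $\Theta(k^2)$, and $\sum_j d_j=\Theta(k\log k)$, but $W=\Theta(k)$.

### 1.4 Related Work

Floyd and Rivest [5] introduced selection by sampling. Its distributed version needs $O(\log_k n)$ levels of recursion; see Hübschle-Schneider, Sanders and Müller [8]. If each machine first keeps only $\ell$ points, this method yields $O(1+\log_k\ell)$ rounds and $O(k+k\log_k\ell)$ messages in our model. We regard those bounds as known, and our sampling step is that method. Kuhn, Locher and Wattenhofer [12] study selection on general networks, and Chen and Dumitrescu [2] study its multiparty bit complexity.

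For two machines, Rodeh [18] proved a logarithmic lower bound for comparison-based median finding, and [4] conjectures that it extends to all algorithms. For $O(\log n)$-bit keys, however, $O(\log n/\log\log n)$ rounds suffice by a result of Impagliazzo and Williams [9], as Sołtys [19] observes. Two-party lower bounds for the median, obtained from pointer jumping by padding, appear in [1, 7, 19].

The closest output-sensitive result is sequential. Extending work of Frederickson and Johnson [6], Kaplan, Kozma, Zamir and Zwick [10] select from $k$ sorted lists with $O(k+\sum_i\log(\ell_i+1))$ comparisons. By (1), the distributed cost is a rescaled version of this sum for large $k$, but it can be smaller for small $k$. We know of no earlier characterization of the message complexity in terms of the shares.

We borrow several other techniques: comparing numbers by fingerprints of their prefixes [15], bounding what survives a random sample [3], round elimination [14], isolating one player against all the others [17], and skipping silent rounds [9, 16]. What is new is a schedule that leaves a machine idle unless it is needed, together with a hard distribution that respects every share and matches this schedule.

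### 1.5 Definitions

Let $D_i$ be the set of keys of $M_i$, and let $D_i[j]$ be its $j$-th smallest element. Put $D_i[j]=-\infty$ for $j\le0$ and $D_i[j]=+\infty$ for $j>|D_i|$. Thus $\ell_i\ge j$ exactly when $D_i[j]\le\theta$.

We use three properties of $\Phi$, valid for all $c,t>0$.

- **(P1)** $\Phi$ is monotone, $\Phi(cx)=c\Phi(x)$, and $\Phi(x+y)\le2\Phi(x)+2\Phi(y)$.
- **(P2)** $t\cdot|\{i:x_i\ge t\}|\le\Phi(x)\le\sum_ix_i$.
- **(P3)** The entries of $x$ that lie in $[t,\rho t]$ sum to at most $\Phi(x)$.

For the last part of (P1), use $x+y\le2\max\{x,y\}$. For (P2) take $H=t$, and for (P3) take $H=\rho t$.

The first case of (1) follows from (P2) and $\Phi(d)\le\rho\max_j jd_j$. In the second case, $O(1)$ intervals of the form $[t,\rho t]$ cover $[1,\max_i d_i]$, so (P3) applies.

## 2 The Algorithm

We begin with a selection algorithm that needs a rough interval around each share. Section 2.2 shows how to find such intervals.

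The following routine, called *gathering*, is used several times. Suppose the leader knows how many messages each machine has for it, and the total is $t=O(k)$. The leader numbers these messages, giving each sender a consecutive range. Message $j$ then travels through machine $1+(j\bmod k)$. This takes $O(1)$ rounds and $O(t)$ messages.

### 2.1 Distributed Selection Algorithm

Assume that the leader knows integers $a_i,z_i$ and powers of two $e_i\ge1$ such that
$$0\le a_i\le\ell_i\le z_i\le|D_i|,\qquad z_i-a_i\le b^{e_i},\qquad e_i=O(B).\tag{2}$$
Let $E=\max_ie_i$ and $F=\Phi(e)$. *Class* $g$ consists of the $k_g$ machines with $e_i=g$. By (P2),
$$k\le F,\qquad E\le F,\qquad k_g\le F/g.\tag{3}$$

The leader shrinks the intervals $[a_i,z_i]$ in phases. It also maintains an open interval $(lo,hi)$ containing $\theta$, called the *bracket*. Initially the bracket is $(-\infty,+\infty)$.

The *candidates* of $M_i$ are the $n_i=z_i-a_i$ keys $D_i[a_i+1],\dots,D_i[z_i]$. There are $N=\sum_in_i$ candidates, and $r=\ell-\sum_ia_i$ of them are at most $\theta$.

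A machine is *heavy* if $n_i>\sqrt N/b^3$, and we then call its candidates heavy too. Let $\Lambda$ be the number of other candidates, so $\Lambda\le\sqrt N/b^2$. Let $c_i(p)$ count the candidates of $M_i$ that are at most $p$, and let $S(p)$ be the sum of $c_i(p)$ over the heavy machines. Then
$$r-\Lambda\le S(\theta)\le r.$$
All these quantities refer to the start of the phase. Updates take effect at its end.

**Testing a value.** To *test* $p$, the leader obtains $c_i(p)$ from each heavy machine and applies two rules.

1. If $S(p)<r-\Lambda$, then $p<\theta$, and $lo$ becomes $\max\{lo,p\}$. If $S(p)>r$, then $p>\theta$, and $hi$ becomes $\min\{hi,p\}$.
2. No two of the differences $c_i(p)-c_i(\theta)$ have opposite signs. Hence, for a heavy machine, $\ell_i$ is within $\Delta=|S(p)-r|+\Lambda$ of $a_i+c_i(p)$. The leader intersects $[a_i,z_i]$ with this range.

Two steps, sampling and probing, choose the values to test.

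**Sampling** is used if $k>B^2$. The leader gathers $\lceil\sqrt k\rceil$ independent uniform heavy candidates. To draw them, it chooses owners with probabilities proportional to $n_i$, and each owner draws the required number of its candidates uniformly.

Let $\widehat S(p)$ be the number of heavy candidates times the fraction of samples that are at most $p$. Let $\xi=Nk^{-1/8}$. The leader tests the largest $w$-bit value with $\widehat S<r-\Lambda-\xi$ and the smallest with $\widehat S>r+\xi$, whenever these exist.

**Probing** is used if $\log b\le B^{1/8}$, which includes the case $k\le B^2$. Before the first phase, the leader makes each machine of class $g$ a *scout*, independently with probability $k_g^{-7/8}$. The initial candidates of a scout $M_i$ are *scout keys*. Each has weight $b^{-e_i}$ while it lies in the bracket, and weight zero afterwards. The scouts narrow the bracket on behalf of the idle machines in their class.

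A machine is *active* in a phase if it is heavy or holds a scout key of positive weight.

Let $s=\lceil B^{1/4}\rceil$. A probe draws $s$ independent uniform heavy candidates. If the total weight is positive, it also draws $s$ independent scout keys with probabilities proportional to weight. The owners are again chosen by the leader, but these *pivots* stay with their owners.

Put $\eta=N2^{-s}$. Lemma 1 below gives the leader an estimate $\widetilde S(p)$ for each pivot $p$. A pivot is *low* if $\widetilde S(p)+\eta<r-\Lambda$, *high* if $\widetilde S(p)>r$, and *close* otherwise.

If some pivot is close, the leader fetches one such pivot and tests it. Otherwise, each owner sends its largest low pivot and its smallest high pivot. The leader then tests the largest low pivot and the smallest high pivot overall.

> **Algorithm 1: Selection from intervals satisfying (2)**
>
> 1. If $\log b\le B^{1/8}$, choose the scouts.
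> 2. While $N>k$, run the following phase.
>    1. Send each heavy machine its interval.
>    2. If $k>B^2$, sample. If $\log b\le B^{1/8}$, probe.
>    3. Send the new bracket to the active machines. Each reports how many of its keys are at most $lo$ and how many are below $hi$.
>    4. Update the intervals, so that heavy machines keep no candidates outside the bracket. Update the scout weights.
> 3. Gather all candidates, find the $r$ smallest, and tell each machine its share.

**Correctness:** Both testing rules are valid for every $p$. Hence $lo<\theta<hi$ and $a_i\le\ell_i\le z_i$ always hold, whatever the random choices and estimates are. The output is therefore always correct.

**Lemma 1.** *Suppose that probing is used and $A$ machines are active. In $O(1)$ rounds and with $O(A)$ messages, the leader can compute estimates such that, with probability at least $1-2^{-s}$, every pivot satisfies $\widetilde S(p)\le S(p)\le\widetilde S(p)+\eta$.*

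*Proof.* Each heavy machine flags every $\lceil n_i2^{-s}\rceil$-th candidate, which gives at most $2^s$ flagged keys. Multiply the number of flagged keys that are at most $p$ by this spacing. The result underestimates $c_i(p)$ by at most $n_i2^{-s}$. So it suffices for each heavy machine to rank every pivot among its flagged keys. These ranks occupy $O(s^2)=O(B)$ bits.

Pad the keys and split them into $\omega$ blocks of $\omega$ bits, where $\omega=\lceil\sqrt w\rceil$. The leader sends the active machines a random function from a universal hash family with $3s$-bit values. Its description has $O(B)$ bits. The owners hash every prefix of a pivot that consists of whole blocks. All these fingerprints together have at most $2s\cdot\omega\cdot3s=O(B)$ bits. The leader collects them and forwards them to the heavy machines.

Each heavy machine compares them with the fingerprints of the equally long prefixes of its flagged keys. The probability of a false match anywhere is at most $2s\omega k2^s2^{-3s}\le2^{-s}$, because $\log k\le B^{1/8}$.

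Suppose there is no false match. For each pivot, a heavy machine then knows the longest block prefix, possibly empty, that the pivot shares with one of its flagged keys. It requests the next block of the pivot, if there is one. With that block it knows either the whole pivot or a prefix that none of its flagged keys has. In both cases it can rank the pivot.

The leader passes the requests to the owners as a table of $2s\omega$ bits, gathers the requested blocks, and delivers them. Each heavy machine requests at most $2s\omega=O(B)$ bits, even if a false match occurs. The total is thus $O(A)$ messages. ∎

A phase therefore takes $O(1)$ rounds. It uses $O(A)$ messages, plus $O(\sqrt k)$ if $k>B^2$.

Let $N'$ be the number of candidates after a phase. Call the phase a *jump* if $N'\le\max\{\sqrt N,\,N2^{-s/2}\}$.

**Lemma 2.** *Conditioned on any history, a phase has the following properties.*

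*(a) With probability at least $1-\frac14\exp(-b^{1/25})$, we have $N'\le Nb^{-1/25}$.*

*(b) If probing is used, then with probability at least $3/4$ the phase is a jump or multiplies the total scout weight by at most $B^{-1/9}$.*

*Proof.* First let $k>B^2$, so that $k>b^{2/3}$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the empirical distribution function of $\sigma$ independent samples is everywhere within $\varepsilon$ of the true one, except with probability $2e^{-2\sigma\varepsilon^2}$. Thus $|\widehat S-S|\le\xi$ everywhere, except with probability $2\exp(-2k^{1/4})$.

On this event, rule 1 puts both tested values outside the bracket, one on each side. Every surviving heavy candidate $y$ therefore has $S(y)\in[r-\Lambda-2\xi,\ r+2\xi]$. Distinct heavy candidates have distinct values of $S$. Since $N>k$,
$$N'\le2\Lambda+4\xi+1\le7Nk^{-1/8}\le Nb^{-1/25}.$$
This proves (a) for $k>B^2$.

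Now suppose that probing is used, and consider either of the two distributions from which pivots are drawn. Take the shortest run of consecutive keys that ends at $\theta$ and has probability at least $1/\sqrt s$, if there is one. The $s$ draws all miss it with probability at most $e^{-\sqrt s}$. The same holds for the shortest such run that starts at $\theta$.

So, except with probability $2^{-s}+4e^{-\sqrt s}$, two things hold. The estimates of Lemma 1 are valid, and every interval that contains $\theta$ but no pivot has probability at most $2/\sqrt s$ under both distributions. Assume this.

If a close pivot is tested, then $\Delta\le2\Lambda+\eta$. Rule 2 gives
$$N'\le\Lambda+2k(2\Lambda+\eta)\le\frac{5\sqrt N}{b}+2kN2^{-s},\tag{4}$$
so the phase is a jump.

If no pivot is close, then no pivot remains in the bracket. The scout weight is multiplied by at most $2/\sqrt s\le B^{-1/9}$, and
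$$N'\le\Lambda+2N/\sqrt s\le3NB^{-1/8}.\tag{5}$$
This proves (b).

Finally, if $k\le B^2$, then $\sqrt s\ge B^{1/8}\ge b^{1/24}$. Each of (4) and (5) then gives $N'\le Nb^{-1/25}$, and the failure probability is small enough for (a). ∎

**Theorem 3.** *Given (2), Algorithm 1 uses $O(F)$ messages in expectation. For each integer $t\ge50E$, it runs for at most $2t$ phases with probability at least $1-\exp(-tb^{1/25})$.*

*Proof.* Initially $N\le kb^E\le b^{2E}$, so at most $50E$ phases satisfy the conclusion of Lemma 2(a). If more than $2t$ phases are run, at least $t$ of the first $2t$ violate it. This has probability at most $2^{2t}\bigl(\frac14\exp(-b^{1/25})\bigr)^t$, as claimed.

For the messages, charge a phase one unit per active machine, plus $\sqrt k$ if $k>B^2$. Call the phase *good* if it satisfies all applicable conclusions of Lemma 2. The charge is determined before the phase begins, and the phase is then good with probability at least $1/2$. The expected total charge is therefore at most twice the expected charge of the good phases. We bound the latter.

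The $\sqrt k$ terms contribute $O(E\sqrt k)=O(k)$, since they occur only when $k>B^2$.

If $M_i$ is heavy, then $N<b^6n_i^2\le b^{8e_i}$. Consequently,
$$\text{from the first phase in which $M_i$ is heavy, at most $200e_i$ good phases occur.}\tag{6}$$

If probing is not used, there are no scouts, and $\rho\ge B^{1/9}$. Since $1\le e_i=O(B)$, property (P3) gives $\sum_ie_i=O(F)$. Then (6) completes the proof.

Assume now that probing is used. Call a good phase *regular* if it is not a jump. In the sums below, $g$ ranges over the powers of two up to $E$, and we use (3) throughout.

*Jumps.* Suppose $N\le b^{8g}$. A jump either halves $\log N$ or lowers it by at least $s/2$. After $\log(8g)$ jumps of the first kind we have $N\le b$, and only $O(1)$ good phases remain. The number of jumps of the second kind is
$$O(1+g\log b/s)=O(1+gB^{-1/8})=O(g^{7/8}).$$
So a machine of class $g$ is heavy in $O(g^{7/8})$ jumps, and there are $O(E^{7/8})$ jumps in all.

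Heavy machines thus contribute $O(\sum_gk_gg^{7/8})=O(F)$ to the jumps. The expected number of scouts is $\sum_gk_g^{1/8}=O(F^{1/8})$, so scouts contribute $O(F^{1/8}E^{7/8})=O(F)$.

*Scouts in regular phases.* The total weight starts at no more than $k$ and never increases. After $\lceil18\rho g\rceil$ regular phases it is at most $kb^{-2g}<b^{-g}$. Hence
$$\text{after $\lceil18\rho g\rceil$ regular phases, the bracket contains no scout key of class $g$.}\tag{7}$$
If $k\le B^2$, then $\rho\le3$, and scouts contribute $O(\sum_gg\,k_g^{1/8})=O(F)$ in expectation. If $k>B^2$, there are only $O(B)=O(\sqrt F)$ good phases, and scouts contribute $O(F^{5/8})$.

*Heavy machines in regular phases.* Call a machine *covered* if, for each of its initial candidates $y$, a scout key of its class lies between $y$ and $\theta$, endpoints included.

On each side of $\theta$, list the machines of class $g$ that have an initial candidate there, in order of how near they come to $\theta$. Count $\theta$ itself on the left side. An uncovered machine must precede every scout in one of the two lists. So class $g$ has at most $2k_g^{7/8}$ uncovered machines in expectation. By (6), the uncovered machines contribute
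$$O\Bigl(\sum_gg\,k_g^{7/8}\Bigr)=O(F^{7/8}E^{1/8})=O(F).$$

Let $\tau$ be the number of regular phases, and let $M_i$ be covered. By (7), after $\lceil18\rho e_i\rceil\le19\rho e_i$ regular phases, $M_i$ has no candidate in the bracket. It can then be heavy at most once more, because that phase removes all its candidates. If it is heavy in an earlier regular phase, (6) gives $\tau\le219\rho e_i$. Thus the covered machines contribute at most
$$k+\sum_{i:\ 219\rho e_i\ge\tau}\min\{\tau,\,219e_i\}\ \le\ k+\Phi(219e)=O(F).$$

The steps outside the loop add $O(k)$ messages. ∎

### 2.2 Distributed $\ell$-NN Algorithm

It remains to establish (2) with $E=O(R)$ and $F=O(W)$, although $R$ and $W$ are unknown. We do this deterministically by doubling a budget $\mu$. One machine $M_{i^*}$ is treated separately, because its share may be much larger than $\ell^*$.

For $i\ne i^*$ and $j\ge0$, *mark $j$* of $M_i$ is $D_i[b^{2^j}]$. For $p\in\mathbb R\cup\{+\infty\}$, let $f_i(p)$ be the largest $2^j$ such that the leader has received mark $j$ of $M_i$ and this mark is less than $p$. Put $f_i(p)=0$ if there is no such mark, and put $f_{i^*}=0$.

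The *cutoff* is the largest $p$ with $\Phi(f(p))\le\mu$. It is either a received mark or $+\infty$, and it never increases as marks arrive.

> **Algorithm 2: Output-sensitive $\ell$-NN**
>
> 1. Each machine computes its keys and sends $|D_i|$ and $D_i[\lfloor\ell/2\rfloor+1]$. Let $i^*$ minimize the latter value.
> 2. For $\mu=k,2k,4k,\dots$, discard all marks and do the following.
>    1. Run levels $j=0,1,2,\dots$. At level $0$, request mark $0$ from every $M_i$ with $i\ne i^*$. At level $j>0$, request mark $j$ from each machine whose mark $j-1$ was received and is below the current cutoff.
>    2. At each level, also request $y_j=D_{i^*}[\ell-kb^{2^j}]$. Stop at the first level $J$ at which no mark of that level is less than $y_J$.
>    3. Send the final cutoff $p$ to all machines and count the keys below it. If there are at least $\ell$, leave the loop over $\mu$.
> 3. For $i\ne i^*$, set $e_i=\max\{1,2f_i(p)\}$ and take the interval $[0,b^{e_i}]$. Set $e_{i^*}=2\max_{i\ne i^*}e_i$ and take the interval $[\ell-b^{e_{i^*}},\ell]$. Intersect each machine's interval with $[0,|D_i|]$.
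> 4. Run Algorithm 1. Each $M_i$ outputs its $\ell_i$ nearest points.

**Theorem 4.** *Algorithm 2 never errs. It uses $O(R)$ rounds and $O(W)$ messages in expectation. For every $t\ge R$, it finishes within $O(t)$ rounds and $O(kt)$ messages with probability at least $1-\exp(-tb^{1/25})$.*

*Proof.* We show that Steps 1–3 take $O(R)$ rounds and $O(W)$ messages, and that they establish (2) with $E=O(R)$ and $F=O(W)$. Since $W\le kR$ and a phase uses $O(k)$ messages, Theorem 3 then gives the result.

First we claim that
$$\ell_i<b^{1+d_i}\qquad\text{for all } i\ne i^*.\tag{8}$$
If some share exceeds $\ell/2$, its owner is the only machine to report a key at most $\theta$ in Step 1. That machine is $M_{i^*}$, and all other shares are at most $\ell^*$. If no share exceeds $\ell/2$, then $\ell^*\ge\ell/(2k)$, so all shares are at most $k\ell^*$. In both cases $\ell_i\le k\min\{\ell_i,\ell^*\}$ for $i\ne i^*$, which gives (8).

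*Cost.* If $2^j\ge R$, then (8) shows that all marks of level $j$ exceed $\theta$. It also shows that $\ell_{i^*}\ge\ell-kb^{2^j}$, so $y_j\le\theta$. Hence $2^J<2R$ for every budget.

By (P2), at most $\mu/2^{j-1}$ marks are requested at level $j\ge1$. Every level but the last has at least one mark. So one budget costs $O(\mu)$ messages and $O(\log(2R))$ rounds.

By (8), we always have $f_i(\theta+\frac12)\le1+d_i$, and therefore $\Phi(f(\theta+\frac12))\le2W$. Once $\mu\ge2W$, the cutoff exceeds $\theta$ and the loop ends. The last budget is thus below $4W\le4kR$. The total cost is $O(W)$ messages and $O(\log^2(2R))=O(R)$ rounds.

*The intervals.* When the loop ends, $\theta<p$. If $M_i$ sent a mark that is at least $p$, its first such mark is $D_i[b^{e_i}]$. Then $\ell_i<b^{e_i}\le b^{2^J}$. Since the cutoff never increases, this case includes every $i\ne i^*$ that sent no mark at level $J$.

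Next, $y_J\le\theta$. Otherwise all marks received at level $J$ would exceed $\theta$, so $\ell_i<b^{2^J}$ for every $i\ne i^*$. That would give $\ell_{i^*}\ge\ell-kb^{2^J}$ and hence $y_J\le\theta$, a contradiction.

It follows that every $i\ne i^*$ has $\ell_i\le\ell-\ell_{i^*}\le kb^{2^J}$. A machine whose received marks are all below $p$ has $e_i=2^{J+1}$, so it too satisfies $\ell_i\le b^{e_i}$. Also,
$$\ell-\ell_{i^*}\le\sum_{i\ne i^*}b^{e_i}\le b^{e_{i^*}}.$$
Thus every interval contains its share.

Finally, $E\le2^{J+2}<8R=O(B)$. From $\Phi(f(p))\le\mu$ and (P2) we get $e_{i^*}=O(\mu)$. Then (P1) gives $F=O(\mu)=O(W)$. ∎

Taking $t=1+\log_b(1+\ell)$ gives a bound that does not refer to the shares.

**Corollary 5.** *For every constant $c$ and sufficiently large $n$, Algorithm 2 uses*
$$O\Bigl(1+\frac{\log\ell}{\log(k\log n)}\Bigr)\ \text{rounds}\qquad\text{and}\qquad O\Bigl(k+\frac{k\log\ell}{\log(k\log n)}\Bigr)\ \text{messages}$$
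*with probability at least $1-(b\ell)^{-c}$.*

## 3 The Lower Bound

Fix integers $\ell_1\ge\dots\ge\ell_k\ge0$ with sum $\ell\ge1$, and let $n\ge2\ell+k$. Define $d$, $R$ and $W$ from these numbers, and note that $d_1=d_2$.

An input for this $\ell$ is *admissible* if the share of each $M_i$ lies in $[\ell_i/2,2\ell_i]$. Passing to such shares changes each $d_i$ by at most $1$. By (P1), Algorithm 2 therefore uses $O(R)$ expected rounds and $O(W)$ expected messages on every admissible input.

Let $\mathcal A$ be an algorithm that is correct with probability at least $2/3$ on every input. It may depend on $\ell_1,\dots,\ell_k$ and may use shared randomness. All our inputs consist of distinct positive integers of size $O(n^3)$ on a line, with $q=0$.

**Lemma 6.** *On some admissible input, $\mathcal A$ sends at least $(k-1)/12$ messages in expectation. On some admissible input, it takes at least $1/6$ rounds in expectation.*

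*Proof.* In input $X$, each $M_i$ holds $\ell_i$ of the $\ell$ nearest points. Each $M_i$ with $i\ge2$ holds exactly one more point, and $M_1$ holds the rest. Let $X'$ be $X$ shifted to the right of all points of $X$.

Fix $i\ge2$. Form a hybrid input in which $M_i$ has its points from $X$ and the other machines have theirs from $X'$. Machine $M_i$ must output $\ell_i$ points on $X$, but $\ell_i+1\le\ell$ points on the hybrid.

Use the same random bits on all three inputs. Suppose $M_i$ neither sends nor receives on $X$ or on $X'$. By induction on the rounds, on the hybrid $M_i$ behaves as on $X$ and the other machines behave as on $X'$. So $\mathcal A$ errs on $X$ or on the hybrid, which has probability at most $2/3$.

The probabilities that $M_i$ communicates on $X$ and on $X'$ therefore sum to at least $1/3$. This gives the second claim. For the first, sum over $i\ge2$ and note that a message has two endpoints. ∎

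In *tree pointer jumping*, each internal node of a complete $\alpha$-ary tree of height $j$ points to a uniformly random child, independently. Alice knows the pointers at odd heights and Bob knows those at even heights. They must name the leaf reached from the root. The next lemma is standard round elimination [1, 14]; we include its proof.

**Lemma 7.** *Suppose a public-coin protocol has at most $j-2$ alternating messages of $L$ bits, and its answer is determined by the transcript and the public coins. Then it succeeds with probability at most $1/\alpha+j\sqrt{L/\alpha}$.*

*Proof.* Add empty messages so that there are $j-1$ messages and the first sender does not own the root. We prove the bound for such protocols by induction on $j$. For $j=1$ there is no message, and the success probability is at most $1/\alpha$.

For $j>1$, fix the coins optimally. Let $\Pi$ be the first message, and let $Z_c$ be the sender's pointers in subtree $c$ of the root. The $Z_c$ are independent, so $\sum_cI(Z_c;\Pi)\le L$. By Pinsker's inequality and concavity, the total variation distance between the law of $(Z_c,\Pi)$ and the product of its marginals is at most $\sqrt{L/\alpha}$ on average over $c$.

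Given an instance of height $j-1$, the players publicly draw a uniform $c$ and an independent copy of $\Pi$. They place their instance in subtree $c$. The owner of the root points it to $c$ and draws its remaining pointers uniformly. The other player draws its remaining pointers conditioned on $Z_c$ and $\Pi$, or arbitrarily if these are inconsistent.

They then run the protocol from its second message, whose sender does not own the new root. The success probability drops by at most $\sqrt{L/\alpha}$, and the induction hypothesis applies. ∎

**The hard distribution.** We use a parameter $\Gamma$ and heights $h_2,\dots,h_k$, chosen in one of two ways.

- *For rounds,* take $\Gamma=b$ and $h_2=\lfloor d_2/30\rfloor$, and let all other heights be $0$.
- *For messages,* take $\Gamma=B$, and let $H$ attain the maximum in $\Phi(d)$. If $d_2>0$ we may take $H\le d_2$, since lowering $H$ to $d_2$ does not decrease the sum. Put $h_i=\lfloor\min\{H,d_i\}/30\rfloor$ if $\rho d_i\ge H$, and $h_i=0$ otherwise.

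Let $h=h_2$, $\alpha=\Gamma^6$ and $m=\Gamma^8$. If $h=0$, then $R=O(1)$ in the first case and $W=O(k)$ in the second, and Lemma 6 is enough. So assume $h\ge1$.

Take a complete $\alpha$-ary tree of height $h$, and let $A_j=\{i\ge2:h_i\ge j\}$. At each node $v$ of height $j\ge1$, draw a pointer $\pi_v\in\{0,\dots,\alpha-1\}$. For each $i\in A_j$, draw a mask $u_{i,v}\in\{0,\dots,m-1\}$. All draws are uniform and independent. Put
$$U_v=\pi_v+\sum_{i\in A_j}u_{i,v}<km.$$

Each node of height $j$ is represented by a *segment* of $N_j$ points. The segment of a leaf is a single point of $M_1$, so $N_0=1$. The segment of an internal node $v$ consists of a left pad, then the segments of its children $0,\dots,\alpha-1$, then a right pad. The pads contain the following numbers of points, in units of $N_{j-1}$.

| Machine | Left pad | Right pad |
|---|---|---|
| $M_i$ for $i\in A_j$ | $u_{i,v}$ | $m-u_{i,v}$ |
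| $M_1$ | $km-U_v$ | $U_v$ |

Thus $N_j=(km+|A_j|m+\alpha)N_{j-1}\le b^9N_{j-1}$.

Define $r_0=1$ and $r_j=kmN_{j-1}+r_{j-1}$. The left pad has $km-\pi_v$ units in total. So the $r_j$-th point in the segment of $v$ is the $r_{j-1}$-th point in the segment of child $\pi_v$. By induction, the $r_h$-th point of the root segment is the leaf reached by following the pointers.

Before the root segment, place $\ell_1-r_h$ points of $M_1$ and $\ell_i$ points of each other $M_i$. After it, give $M_1$ enough points to bring the total to $n$. The $\ell$-th nearest point is then the leaf reached. It is the farthest point in a correct output of $M_1$.

We check that this is possible and that the input is admissible. Suppose $h_i\ge1$. Both choices of parameters give $\alpha^h\le b^{d_i/5}$ and $N_{h_i}\le b^{3d_i/10}$. The points of $M_i$ in the root segment all lie in segments of height $h_i$. Their number is therefore at most
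$$\alpha^hN_{h_i}\le b^{d_i/2}=\sqrt{1+\ell_i}\le\ell_i/2,$$
where the last step uses $d_i\ge30$. For $i=2$ this also gives $r_h\le N_h\le\ell_2/2\le\ell_1/2$. So we used at most $2\ell$ points before the final filling, and each share lies in $[\ell_i/2,2\ell_i]$.

To assign coordinates, reserve a fixed position for each leaf and a fixed range of $n$ positions for each machine in each pad. The input of $M_i$, for $i\ge2$, then depends only on its own masks. The input of $M_1$ depends only on the sums $U_v$.

**Lemma 8.** *Under the distribution for rounds, $\mathcal A$ takes at least $(h_2-6)/8$ rounds in expectation. Under the distribution for messages, if $\mathcal A$ has expected running time at most $2^{B^2}$, then each $M_i$ with $i\ge2$ sends or receives at least $(h_i-6)/8$ messages in expectation.*

*Proof.* For the first claim, let $i=2$ and let $Y$ be the number of rounds. For the second, let $Y$ be the number of messages that $M_i$ sends or receives. We may assume $h_i>6$. We use $\mathcal A$ to solve pointer jumping of height $h_i$, with Alice simulating $M_i$ and Bob simulating all other machines.

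*Building the input.* The players publicly draw all pointers above height $h_i$. These lead to a node of height $h_i$, and they identify its subtree with their instance. They also publicly draw the coins of $\mathcal A$ and all remaining variables, except for $\pi_v$ and $u_{i,v}$ inside that subtree. Those are set as follows.

At a node $v$ owned by Bob, the mask $u_{i,v}$ is drawn publicly, and $\pi_v$ is Bob's pointer.

At a node $v$ owned by Alice, the sum $t_v=\pi_v+u_{i,v}$ is drawn publicly from its distribution. If $\alpha-1\le t_v\le m-1$, then $\pi_v$ is uniform given $t_v$. In that case Alice uses her pointer as $\pi_v$ and sets $u_{i,v}=t_v-\pi_v$. Otherwise $v$ is *spoiled*, and both variables are drawn publicly given $t_v$. A node is spoiled with probability $(\alpha-1)/m$, independently of the players' instance.

The result has exactly the hard distribution. Alice knows every $u_{i,v}$. Bob knows all other masks and every $U_v$. So each knows the inputs of the machines that they simulate. Except with probability $h_i\alpha/m$, the path of their instance contains no spoiled node, and then a correct output of $M_1$ reveals their leaf.

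*Simulating the run.* Let $y=(h_i-6)/4$. The players simulate up to round $y$ for the first claim, and up to round $20\cdot2^{B^2}$ for the second.

Each player announces the next round in which its side would send to the other side if it received nothing more. They advance to the earlier of the two rounds and exchange that round's crossing messages. This takes four protocol messages, and they repeat it. When neither has anything more to send within the time limit, Bob announces the leaf. They give up if $Y$ would exceed $y$.

The protocol has at most $4y+4=h_i-2$ messages. Since $h_i=O(B)$, each has $O(kB)$ bits for the first claim and $O(B^2)$ bits for the second. In both cases $L=\Gamma^3$ bits suffice. For the second claim, Markov's inequality shows that the time limit is exceeded with probability at most $1/20$. Lemma 7 now gives
$$\frac23-\Pr[Y>y]-\frac1{20}-\frac{h_i}{\Gamma^2}\ \le\ \frac1{\Gamma^6}+\frac{h_i}{\Gamma^{3/2}}.$$
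As $h_i=O(\Gamma)$ and $n$ is large, $\Pr[Y>y]\ge1/2$. Hence $\mathbb E[Y]\ge(h_i-6)/8$. ∎

**Theorem 9.** *Fix shares with sum $\ell\ge1$, and let $n\ge2\ell+k$. Every algorithm that is correct with probability at least $2/3$ on all inputs takes $\Omega(R)$ expected rounds on some admissible input. If its expected running time on admissible inputs is at most $2^{B^2}$, it also sends $\Omega(W)$ expected messages on some admissible input.*

*Proof.* Lemma 8 gives at least $(d_2/30-7)/8$ expected rounds, and Lemma 6 gives at least $1/6$. The larger of these is $\Omega(1+d_2)=\Omega(R)$.

For messages, $d_1=d_2$ implies that the indices $i\ge2$ contribute at least half of $\Phi(d)$. So $\sum_{i\ge2}h_i\ge\Phi(d)/60-k$. The distribution in Lemma 8 is the same for every $i$, and each message has two endpoints. The expected number of messages is therefore at least
$$\frac12\sum_{i\ge2}\frac{h_i-6}{8}\ \ge\ \frac{\Phi(d)}{960}-\frac k2.$$
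Together with the bound $(k-1)/12$ of Lemma 6, this gives $\Omega(k+\Phi(d))=\Omega(W)$. ∎

When the shares are as equal as possible, every $d_i$ is at least $\log_b\ell-1$. So the worst-case expected complexities are $\Theta(1+\log_b\ell)$ rounds and $\Theta(k+k\log_b\ell)$ messages, under the conditions of Theorem 9.

## 4 Conclusion

With logarithmic-size messages and distances, and shares prescribed to within a factor of two, the $\ell$-nearest neighbors problem takes $\Theta(R)$ expected rounds and $\Theta(W)$ expected messages. One algorithm attains both bounds for all shares. The lower bounds assume $n\ge2\ell+k$, and the one for messages assumes at most $2^{B^2}$ expected rounds.

The results are asymptotic. We have not optimized the constants or implemented the algorithm. We leave open the corresponding output-sensitive message complexity of deterministic algorithms.
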